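# Elementary Proofs for Sparse and Low-Rank Recovery under Simplex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Rangapuram and Slawski showed that least squares with a negative squared $\ell_2$-penalty recovers the exact rank of a unit-trace positive semidefinite matrix observed in Gaussian noise. Their proof combines the formula for projecting onto the simplex with deviation bounds for the eigenvalues of deformed random matrices. We give a short proof that needs neither. The minimizer is written down and verified by completing a square. The noise is bounded by applying it to an independent Gaussian vector and integrating in both orders.

The resulting statement is slightly stronger than the original: the rank is unrestricted, the regularization parameter may be smaller, and the failure probability in dimension $m$ is at most $(7/8)^m$. The same argument gives support recovery for vectors. We also include a joint proof of the vector and matrix error bounds for the unregularized estimators.

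## 1 Introduction

We consider the estimation of an $m\times m$ positive semidefinite matrix $B^*$ of trace one and unknown rank $r$. If $B^*$ is diagonal, this is the estimation of a sparse probability vector. The nuclear norm equals one on the whole parameter set, so penalizing it has no effect. Li, Rangapuram and Slawski (2016), henceforth LRS, subtract $\lambda\|B\|_2^2$ from the empirical risk instead. Their recovery guarantees are of two kinds.

- *Adaptation.* Even without a penalty, the constraint yields error bounds that scale with the sparsity or the rank (their Propositions 2 and 5).
- *Exact recovery.* In denoising, the penalized estimator has the correct support or the correct rank (their Propositions 3 and 6).

We take their Proposition 6 as the main theorem, since it is their final guarantee for the proposed method and the one with a substantial proof. It concerns $n=m(m+1)/2$ measurements with noise variance $\sigma^2/m$. Besides describing the minimizer for every $\lambda\ge0$, it asserts that the minimizer has rank $r$ with probability at least $1-Ce^{-cm}$ if

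$$
r<c_0m,\qquad \lambda\ge 6\sigma r/n,\qquad \phi_r^*\ge 5\sigma+n\lambda/r .
$$

Here $\phi_r^*$ is the smallest positive eigenvalue of $B^*$, and $c_0,c,C$ are unspecified positive constants. All references to statements and proofs of LRS are to the arXiv version.

**Related work.** The only earlier proof of this theorem that we know is the one in LRS. It reduces the problem to projecting the observed spectrum onto the simplex and analyzes the sorting formula for that projection. It then invokes the upper and lower eigenvalue bounds of Peng (2012). Those bounds rest on Slepian's lemma, Gaussian concentration, specially constructed nets, resolvent estimates and the semicircle law.

Projection onto density matrices is studied by Smolin et al. (2012) and by Xia and Koltchinskii (2016). Garber (2019, Lemma 6) records when the projection has rank at most $r$. Controlling an estimated rank through the operator norm of the noise is also a known device; see Bunea et al. (2011) and, closest to our setting, Butucea et al. (2015). Those two papers treat estimators with a prescribed spectral cutoff. Our plan of constructing a solution together with a certificate of optimality is that of the primal-dual witness method (Wainwright, 2009).

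The usual route to sharp norm bounds for Gaussian matrices goes through comparison and concentration theorems (Davidson and Szarek, 2001). We prove a cruder bound directly, with a constant that still suffices. Its starting point, testing a matrix on a random vector, is familiar from numerical norm estimation (Dixon, 1983). Finally, the norm inequality in Appendix A and its proof are due to Coles et al. (2019).

**Outline and contributions.** In §2 we treat adaptation; nothing later depends on that section. In §3 we give a deterministic recovery result for vectors and matrices together. In §4 we add the Gaussian bound and obtain the main theorem, Proposition 4.

Our contribution is the proof of that theorem, given in full in Appendices B–D. Apart from routine linear algebra and calculus, it uses only Weyl's inequality, the moments of the $\chi^2$-distribution and Markov's inequality. It needs no projection formula, no reduction from matrices to vectors, no net, and no comparison, concentration or random matrix theorem. The excess risk bound and the optimization algorithm of LRS are separate matters and are not discussed.

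**Notation.** Let $\mathbb V$ be one of three spaces of $m\times m$ matrices: the Hermitian matrices $\mathbb H^m$, the real symmetric matrices $\mathbb S^m$, or the real diagonal matrices. It carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the Schatten norms $\|\cdot\|_q$, and $\|\cdot\|_0$ is the rank. Put

$$
\Delta=\{B\in\mathbb V:\ B\succeq0,\ \operatorname{tr}B=1\}.
$$

In the diagonal case, $\Delta$ is the simplex, the Schatten norms are the $\ell_q$-norms, and eigenvectors are taken to be coordinate vectors. In $\mathbb S^m$, eigenvectors are taken to be real. Recall that $\langle A,B\rangle\ge0$ if $A,B\succeq0$. With eigenvalues ordered as $\phi_1(A)\ge\dots\ge\phi_m(A)$, Weyl's inequality (Horn and Johnson, 2013, §4.3) states that

$$
|\phi_j(A+E)-\phi_j(A)|\le\|E\|_\infty,\qquad A,E\in\mathbb H^m,\quad 1\le j\le m. \tag{1}
$$

## 2 Simplex constraints without regularization: basic analysis

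Let $R_n:\mathbb V\to\mathbb R$ be a convex differentiable empirical risk. Let $B^*\in\Delta$ have rank at most $r$, and put $\lambda_*=\|\nabla R_n(B^*)\|_\infty$. Write $\widehat B$ for a minimizer of $R_n$ on $\Delta$, and $\widetilde B_\lambda$ for any $B\in\Delta$ with $\|\nabla R_n(B)\|_\infty\le\lambda$.

**Condition 1.** *There is $\kappa>0$ such that, for all $B\in\Delta$,*

$$
R_n(B)-R_n(B^*)-\langle\nabla R_n(B^*),B-B^*\rangle\ge\kappa\|B-B^*\|_2^2 .
$$

Each of the two restricted strong convexity conditions of LRS implies Condition 1. They impose this inequality on a cone of increments that contains every traceless element of $\mathbb V$ whose quadratic form is non-negative on $\ker B^*$. The increment $B-B^*$ is such an element.

**Proposition 1.** *Under Condition 1,*

$$
\|\widetilde B_\lambda-B^*\|_2^2\le\frac{4r(\lambda+\lambda_*)^2}{\kappa^2},\qquad
\|\widetilde B_\lambda-B^*\|_1\le\frac{4r(\lambda+\lambda_*)}{\kappa}.
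$$

*The same bounds with $\lambda=0$ hold for $\widehat B$.*

The diagonal case is Proposition 2 of LRS. The Hermitian case with squared loss is their Proposition 5, where the rank is printed as $s$. Their proof of that proposition gives the factor $8r$. The inequality of Coles et al. (2019) gives the stated factor $4r$ and makes their tangent space decomposition unnecessary.

## 3 Denoising with the negative $\ell_2$-norm

### 3.1 Approach

From now on $B^*\in\Delta$ has rank exactly $r$, with eigenvalues $\phi_j^*=\phi_j(B^*)$. We observe

$$
\Upsilon=B^*+E=\sum_{j=1}^m\upsilon_ju_ju_j^H,\qquad \upsilon_1\ge\dots\ge\upsilon_m,
$$

where $E\in\mathbb V$ is arbitrary and the $u_j$ are orthonormal. For $n\ge1$ and $\lambda\ge0$, consider

$$
\min_{B\in\Delta}\ \frac1n\|\Upsilon-B\|_2^2-\lambda\|B\|_2^2 . \tag{2}
$$

As in LRS, put $\gamma=1-n\lambda$. Then (2) has the same minimizers on $\Delta$ as

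$$
f(B)=\gamma\|B\|_2^2-2\langle\Upsilon,B\rangle . \tag{3}
$$

Lowering each positive eigenvalue of $B^*$ by $n\lambda/r$ leaves total mass $\gamma$. To leave the same mass in the top $r$ eigenvalues of $\Upsilon$, we correct this amount by their mean displacement:

$$
\tau=\frac{n\lambda}{r}+\frac1r\sum_{j=1}^r(\upsilon_j-\phi_j^*),\qquad
M=\frac1\gamma\sum_{j=1}^r(\upsilon_j-\tau)\,u_ju_j^H . \tag{4}
$$

For $\gamma>0$, the matrix $M$ is our candidate for the minimizer.

**Proposition 2.** *Let $\eta=\|E\|_\infty$.*

*(i) If $\lambda\ge1/n$, then $u_1u_1^H$ solves (2). It is the only solution if $\upsilon_1$ is a simple eigenvalue.*

*(ii) If $0\le\lambda<1/n$, the unique solution is $\operatorname{argmin}_{B\in\Delta}\|\Upsilon/\gamma-B\|_2^2$.*

*(iii) If*

$$
2\eta\le\frac{n\lambda}{r}<\phi_r^*-2\eta, \tag{5}
$$

*then $\gamma>0$, the unique solution is $M$, and $\|M\|_0=r$.*

Parts (i) and (ii) are the easy ones and are proved as in LRS. Part (iii) carries the recovery statement.

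### 3.2 The vector case

Take $\mathbb V$ diagonal and $m=n$. The data are then $Z_i=\beta_i^*+\varepsilon_i$, where the probability vector $\beta^*$ has exactly $s=r$ positive entries. Let $b_{\min}^*$ be the smallest of these. We have $\eta=\max_i|\varepsilon_i|$, and (5) reads

$$
\lambda\ge 2s\eta/n,\qquad b_{\min}^*>n\lambda/s+2\eta .
$$

Under these conditions, (iii) shows that the solution is supported exactly on the $s$ largest observations. Their indices form the support of $\beta^*$, because $Z_i\ge b_{\min}^*-\eta>\eta$ on that support and $Z_i\le\eta$ off it. Together with (i) and (ii), this gives Proposition 3 of LRS.

## 4 The matrix case with Gaussian noise

Let $\mathbb V=\mathbb S^m$ and $n=m(m+1)/2$. Fix an orthonormal basis $X_1,\dots,X_n$ of $\mathbb S^m$, and put $\mathcal X(B)=(\langle X_i,B\rangle)_{i=1}^n$. The symmetric vectorization used by LRS is of this form. The data are

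$$
\mathbf Y=\mathcal X(B^*)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n/m),\quad\sigma>0,
$$

and the estimator is

$$
\widehat B_\lambda^{\ell_2}\in\operatorname*{argmin}_{B\in\Delta}\ \frac1n\|\mathbf Y-\mathcal X(B)\|_2^2-\lambda\|B\|_2^2 . \tag{6}
$$

Set $E=\sum_i\varepsilon_iX_i$ and $\Upsilon=B^*+E$. By Proposition 2, the only random quantity to be bounded is $\|E\|_\infty$.

**Proposition 3.** *For all $m\ge1$ and $t>0$,*

$$
\mathbf P(\|E\|_\infty\ge t\sigma)\le(2e/t^2)^m .
$$

Since $\sqrt{2e}<5/2$, this is strong enough for the constants of LRS.

**Proposition 4 (main theorem).** *Let $1\le r\le m$. Almost surely, $\widehat B_\lambda^{\ell_2}=u_1u_1^\top$ for all $\lambda\ge1/n$. For $0\le\lambda<1/n$, the estimator is the Euclidean projection of $\Upsilon/(1-n\lambda)$ onto $\Delta$. With probability at least $1-(7/8)^m$, the equality $\|\widehat B_\lambda^{\ell_2}\|_0=r$ holds simultaneously for all $\lambda$ such that*

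$$
\lambda\ge5\sigma r/n\qquad\text{and}\qquad\phi_r^*\ge5\sigma+n\lambda/r . \tag{7}
$$

This contains Proposition 6 of LRS, with $C=1$ and $c=\log(8/7)$. Their hypothesis $r<c_0m$ is not needed, and their lower bound $6\sigma r/n$ on $\lambda$ is reduced to $5\sigma r/n$.

**Real and complex matrices.** LRS pose the denoising problem for real matrices and prove it on $\mathbb S^m$, although their symbol for the constraint set elsewhere includes complex matrices. The real reading of (6) is the necessary one. Indeed, suppose that (5) holds with $r\ge2$ and $\lambda>0$. Adding a small non-zero real multiple of $\sqrt{-1}\,(u_1u_2^\top-u_2u_1^\top)$ to $M$ gives a complex density matrix with the same measurements and a larger $\ell_2$-norm. If the loss is written as in (2), complex matrices can be admitted, and Proposition 2 with $\mathbb V=\mathbb H^m$ gives the same conclusions.

## 5 Conclusion

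In denoising, negative $\ell_2$-regularization finds the correct rank whenever $n\lambda/r$ lies between $0$ and $\phi_r^*$, at a distance of more than $2\|E\|_\infty$ from both. This is a deterministic fact, common to vectors and matrices. For Gaussian noise, one moment of $\|E\|_\infty$ completes the argument. The precise locations of the eigenvalues of the deformed matrix play no role.

## A Proof of Proposition 1

Let $B$ be either estimator, and put $\Phi=B-B^*$. The quadratic form of $\Phi$ is non-negative on $\ker B^*$, which has codimension at most $r$. Hence $\Phi$ has at most $r$ negative eigenvalues. Since $\operatorname{tr}\Phi=0$, their absolute values sum to $\|\Phi\|_1/2$. The Cauchy–Schwarz inequality gives

$$
\|\Phi\|_1\le2\sqrt r\,\|\Phi\|_2 .
$$

Next, $R_n(B)-R_n(B^*)\le\lambda\|\Phi\|_1$. For $\widehat B$ this holds with $\lambda=0$ by minimality. For $\widetilde B_\lambda$, convexity bounds the left side by $\langle\nabla R_n(B),\Phi\rangle\le\|\nabla R_n(B)\|_\infty\|\Phi\|_1$. Condition 1 and Hölder's inequality now give

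$$
\kappa\|\Phi\|_2^2\le(\lambda+\lambda_*)\|\Phi\|_1\le2\sqrt r\,(\lambda+\lambda_*)\|\Phi\|_2 .
$$

Thus $\|\Phi\|_2\le2\sqrt r(\lambda+\lambda_*)/\kappa$, and both bounds follow. ∎

## B Proof of Proposition 2

(i) Every $B\in\Delta$ satisfies $\|B\|_2\le1$, and $\langle\Upsilon,B\rangle=\sum_j\upsilon_j\,u_j^HBu_j$ is a convex combination of the $\upsilon_j$. As $\gamma\le0$, we get $f(B)\ge\gamma-2\upsilon_1=f(u_1u_1^H)$. If $\upsilon_1$ is simple, equality forces $u_1^HBu_1=1$. In that case $\|B-u_1u_1^H\|_2^2=\|B\|_2^2-1\le0$.

(ii) For $\gamma>0$, the function $f(B)$ differs from $\gamma\|\Upsilon/\gamma-B\|_2^2$ by a constant, and $\Delta$ is compact and convex.

(iii) Put $d_j=\upsilon_j-\phi_j^*$ and $\bar d=(d_1+\dots+d_r)/r$. By (4) and Weyl's inequality (1),

$$
\upsilon_j-\tau=\Big(\phi_j^*-\frac{n\lambda}{r}\Big)+(d_j-\bar d),\qquad|d_j-\bar d|\le2\eta .
$$

By (5), the numbers $\upsilon_j-\tau$ are positive for $j\le r$ and non-positive for $j>r$. The first $r$ of them sum to $1-n\lambda=\gamma$. So $\gamma>0$, the matrix $M$ lies in $\Delta$ and has rank $r$, and

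$$
N=\sum_{j>r}(\tau-\upsilon_j)\,u_ju_j^H
$$

satisfies $N\succeq0$ and $\langle N,M\rangle=0$. Substituting $\Upsilon=\gamma M+\tau I-N$ into (3) and using $\operatorname{tr}B=1$, we find for every $B\in\Delta$ that

$$
f(B)-f(M)=\gamma\|B-M\|_2^2+2\langle N,B\rangle .
$$

Both terms on the right are non-negative, and the first vanishes only at $B=M$. ∎

## C Proof of Proposition 3

Write $E=\sigma W/\sqrt m$, where $W=\sum_i\xi_iX_i$ and the $\xi_i$ are independent $N(0,1)$ variables. Let $g\sim N(0,I_m)$ be independent of $W$. We bound $\mathbf E\|Wg\|_2^{2m}$ from both sides.

First fix $W$, and let $v$ be a unit eigenvector for an eigenvalue of largest modulus. Then $\|Wg\|_2\ge|v^\top Wg|=\|W\|_\infty|v^\top g|$, and $v^\top g$ has the law of $g_1$.

Next fix $x\in\mathbb R^m$. For every $y\in\mathbb R^m$, Bessel's inequality for the orthonormal system $(X_i)$ in $\mathbb R^{m\times m}$, applied to $yx^\top$, gives

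$$
\operatorname{Var}(y^\top Wx)=\sum_i(y^\top X_ix)^2\le\|x\|_2^2\,\|y\|_2^2 .
$$

Thus $Wx$ is a centered Gaussian vector with covariance $\Sigma\preceq\|x\|_2^2I_m$. It has the law of $\Sigma^{1/2}g$, so $\mathbf E\|Wx\|_2^{2m}\le\|x\|_2^{2m}\,\mathbf E\|g\|_2^{2m}$.

By Fubini's theorem, the two observations combine to

$$
\mathbf E\|W\|_\infty^{2m}\cdot\mathbf E g_1^{2m}\ \le\ \mathbf E\|Wg\|_2^{2m}\ \le\ \big(\mathbf E\|g\|_2^{2m}\big)^2 . \tag{8}
$$

The $m$-th moment of a $\chi_k^2$ variable is $k(k+2)\cdots(k+2m-2)$. Hence

$$
\begin{aligned}
\mathbf E\|g\|_2^{2m}&=m(m+2)\cdots(3m-2)\le(2m)^m,\\
\mathbf E g_1^{2m}&=1\cdot3\cdots(2m-1)\ge\exp\Big(\tfrac12\int_0^{2m}\log z\,dz\Big)=(2m/e)^m .
\end{aligned}
$$

The first line uses the arithmetic-geometric mean inequality. The second uses concavity: $\log(2j-1)$ is at least the mean of $\log$ over $[2j-2,2j]$.

Inserting both into (8) gives $\mathbf E\|W\|_\infty^{2m}\le(2em)^m$. By Markov's inequality, $\mathbf P(\|W\|_\infty\ge t\sqrt m)\le(2e/t^2)^m$. ∎

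## D Proof of Proposition 4

The map $\mathcal X$ is an isometry on $\mathbb S^m$ and $\mathbf Y=\mathcal X(\Upsilon)$, so (6) coincides with (2). The matrix $\Upsilon$ has a density on $\mathbb S^m$, and the discriminant of its characteristic polynomial is a non-zero polynomial in its entries. Its eigenvalues are therefore almost surely simple. The first two assertions now follow from Proposition 2(i) and (ii).

By Proposition 3 with $t=5/2$, the event $2\|E\|_\infty<5\sigma$ has probability at least $1-(8e/25)^m\ge1-(7/8)^m$. On this event, every $\lambda$ satisfying (7) also satisfies (5), and Proposition 2(iii) gives $\|\widehat B_\lambda^{\ell_2}\|_0=r$. ∎

## References

Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 1282–1309.

Butucea, C., Guţă, M. and Kypraios, T. (2015). Spectral thresholding quantum tomography for low rank states. arXiv:1504.08295.

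Coles, P. J., Cerezo, M. and Cincio, L. (2019). Strong bound between trace distance and Hilbert-Schmidt distance for low-rank states. arXiv:1903.11738.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Dixon, J. D. (1983). Estimating extremal eigenvalues and condition numbers of matrices. *SIAM J. Numer. Anal.* 20, 812–814.

Garber, D. (2019). On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Li, P., Rangapuram, S. S. and Slawski, M. (2016). Methods for sparse and low-rank recovery under simplex constraints. arXiv:1605.00507. Journal version: *Statistica Sinica* 30 (2020), 557–577.

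Peng, M. (2012). Eigenvalues of deformed random matrices. arXiv:1205.0572.

Smolin, J. A., Gambetta, J. M. and Smith, G. (2012). Efficient method for computing the maximum-likelihood quantum state from measurements with additive Gaussian noise. *Phys. Rev. Lett.* 108, 070502.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Xia, D. and Koltchinskii, V. (2016). Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600.
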